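# Optimal convergence of linear Parareal and MGRIT on the right half plane: Sharp bounds for Runge–Kutta coarse grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parareal and multigrid-reduction-in-time (MGRIT) converge poorly on hyperbolic problems, and existing theory explains this one coarse-grid operator at a time. This paper optimizes over all $s$-stage Runge–Kutta coarse-grid operators. We consider $\mathbf u'+\mathcal L\mathbf u=\mathbf f$, where $\mathcal L$ is independent of time and has numerical range in the right half plane, and we take the worst case over $\mathcal L$ and the number of time steps. Suppose the fine-grid stability function $R$ is A-stable, has modulus less than one at infinity and on the imaginary axis away from zero, and satisfies $-\log|R(iy)|\sim cy^q$ as $y\to0$. For coarsening factor $k$, $\nu$ sweeps of CF-relaxation, and $\log k\ll s\ll k$, the best two-level convergence factor is
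$$\exp\Big(-(1+o(1))\,(\nu+1)\,c\,(\pi s)^q/k^{q-1}\Big).$$
For diagonally implicit coarse schemes, $\pi$ is replaced by $1$. Krylov acceleration improves neither rate. Order $\log k$ stages are necessary and sufficient for a factor below one. If the fine scheme conserves energy instead, a convergent coarse step needs as many stages as the $k$ steps it replaces. For the damping schemes above, we also construct a V-cycle that contracts at all time points with $O(N)$ solves for $N$ steps. Finally, for each $k$ there are L-stable schemes of every odd linear order, and none of even order, that converge on the whole half plane under rediscretization.

## 1 Background

Two-level convergence of linear Parareal [1] and MGRIT [2] is well understood once the fine- and coarse-grid operators are given [3–6]. Imaginary eigenvalues are known to be the main obstacle [7,8]. Southworth, Mitchell, Hessenthaler, and Danieli [6] make three observations about them. First, the fine-grid eigenvalue $\lambda^k$ changes sign many times along the imaginary axis, which is hard for a coarse scheme to follow. Second, they know of no implicit scheme other than backward Euler that converges on the entire right half plane. Third, even backward Euler fails their single-iteration test for multilevel convergence. These observations leave open whether better schemes exist, and what they would cost.

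Coarse-grid operators have been optimized numerically for parabolic problems [9,10] and for constant-coefficient advection [11]. Lower bounds are known for rediscretization [12,13] and for spatial coarsening [14]. To our knowledge, the optimum over a class of coarse-grid operators has not been determined for hyperbolic problems.

Section 2 determines this optimum for Runge–Kutta coarse grids, including the leading constant. For a fixed convergence factor, one stage is needed for each revolution that $\lambda^k$ makes about the origin before it is damped, and this is asymptotically enough. A multilevel result follows in Section 2.4. Section 3 treats rediscretization and the best possible speedup. Three technical proofs are deferred to the appendix.

Several tools are classical. Counting revolutions to bound the degree of a rational function appears, for example, in the approximation of $e^{i\omega x}$ [15]. Our construction uses the Hermite–Walsh formula [16] and powers of a fixed Blaschke product, as in the approximation of delay systems [17]. The main additional difficulty is that the error must be small relative to $1-|\mu|$, where $\mu$ is the coarse-grid eigenvalue, and this quantity vanishes at the origin.

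## 2 Convergence on the right half plane

### 2.1 A scalar framework

Consider $\mathbf u'+\mathcal L\mathbf u=\mathbf f$, where the matrix $\mathcal L$ is independent of time and *accretive*. That is, $\operatorname{Re}\langle\mathcal L\mathbf v,\mathbf v\rangle\ge0$ in the inner product that defines all norms. Examples are the first-order wave equation in the energy inner product, and upwind discontinuous Galerkin advection with divergence-free velocity. We do not assume that $\mathcal L$ is normal or diagonalizable.

The fine-grid operator is $\Phi=R(\delta t\mathcal L)$. Throughout, $R$ is a real rational function of degree $d$ that is consistent and A-stable:
$$R(z)=1-z+O(z^2),\qquad |R(z)|\le1\quad\text{for }\operatorname{Re}z\ge0 .$$
We write $F=R^k$, where $k\ge2$ is the coarsening factor.

**Definition 1.** $R$ is *conservative* if $|R(iy)|=1$ for all real $y$. It is *dissipative* if $|R(\infty)|<1$ and $|R(iy)|<1$ for $y\ne0$. In the latter case there are $c>0$ and an even $q\ge2$ with
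$$-\log|R(iy)|=cy^q+O(y^{q+2}).$$

Crank–Nicolson and the Gauss schemes are conservative. Backward Euler is dissipative, with $q=2$ and $c=1/2$. The L-stable SDIRK2 and SDIRK3 schemes both have $q=4$.

The coarse-grid operator is $\Psi=G(\delta t\mathcal L)$, with $G$ in one of two classes:

- $\mathcal G_\pi(s)$ consists of the real rational functions of degree at most $s$ with $|G|\le1$ on $\operatorname{Re}z\ge0$.
- $\mathcal G_1(s)$ consists of those members of $\mathcal G_\pi(s)$ whose poles are all real.

No order conditions are imposed. The first class contains every A-stable Runge–Kutta scheme with $s$ implicit stages, at any step size. The second contains the diagonally implicit ones.

Conversely, any $G\in\mathcal G_\pi(s)$ can be applied with $s$ shifted solves, possibly with complex shifts. If $G(0)=1$ and $-1/\gamma$ is the only pole, then $G$ is the stability function of an $s$-stage SDIRK scheme. To see this, take the Butcher matrix with $\gamma$ on its diagonal and subdiagonal. The $j$th stage function vanishes at infinity and has a pole of order exactly $j$, so $(1-G(z))/z$ is a linear combination of the stage functions.

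We use F(CF)$^\nu$-relaxation, so $\nu=0$ is Parareal and $\nu=1$ is FCF-relaxation. Let $S$ be the lower shift on $N_c$ coarse points. Error propagation at C-points is [5,6]
$$\widetilde{\mathcal E}=(I-S\otimes\Psi)^{-1}\big(S\otimes(\Phi^k-\Psi)\big)(S\otimes\Phi^k)^\nu .$$
Let $\varphi(G)\in[0,\infty]$ be the least constant $\varphi$ such that
$$|F(iy)|^\nu\,|F(iy)-G(iy)|\le\varphi\,\big(1-|G(iy)|\big)\qquad\text{for all real }y. \tag{1}$$
This is the temporal approximation property of [5] for imaginary eigenvalues. The next statement combines the known scalar bounds [3–5] with a standard argument from Runge–Kutta stability theory [18].

**Proposition 1.** *For every $K\ge1$, the supremum of $\|\widetilde{\mathcal E}^K\|$ over accretive $\mathcal L$ and all $N_c$ equals $\varphi(G)^K$.*

*Proof.* The operator $\widetilde{\mathcal E}^K$ is a matrix-valued rational function of $\delta t\mathcal L$, bounded on the right half plane. The Cayley transform of $\delta t\mathcal L$ is a contraction. The matrix form of von Neumann's inequality [19] therefore bounds $\|\widetilde{\mathcal E}^K\|$ by its supremum over scalars $\delta t\mathcal L=iy$.

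For such a scalar, put $\lambda=R(iy)$ and $\mu=G(iy)$. Then $\widetilde{\mathcal E}^K$ is a section of the lower triangular Toeplitz matrix with symbol
$$\Big(\frac{\lambda^{k\nu}(\lambda^k-\mu)\,w^{\nu+1}}{1-\mu w}\Big)^K .$$
The norms of these sections increase to the supremum of the modulus of the symbol over $|w|<1$. Taking the supremum over $y$ gives $\varphi(G)^K$. ∎

Thus $\varphi(G)<1$ is exactly what is needed for convergence that is uniform in $\mathcal L$, $\delta t$, and $N_c$. On a fixed grid the iteration always terminates, but in general only after order $N_c$ iterations.

### 2.2 The best convergence factor with $s$ stages

**Theorem 1 (Optimal convergence factor).** *Let $R$ be dissipative, $\theta\in\{1,\pi\}$, $\nu\ge0$, and $0<\varepsilon<1$. Define*
$$\Lambda=(\nu+1)\,c\,\frac{(\theta s)^q}{k^{q-1}} .$$
*There is $C=C(R,\nu,\varepsilon)$ such that the following hold whenever $C\log k\le s\le k/C$.*

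*(a) Some $G\in\mathcal G_\theta(s)$ has $\varphi(G)\le e^{-(1-\varepsilon)\Lambda}$. It satisfies $G(0)=1$ and $G(\infty)=0$, and for $\theta=1$ it is an SDIRK scheme.*

*(b) Every $G\in\mathcal G_\theta(s)$ has $\varphi(G)\ge e^{-(1+\varepsilon)\Lambda}$. Moreover, there are a scalar $\delta t\mathcal L=iy$ and a nonzero initial error $\mathbf e\in\ell^2$ on the unbounded grid $N_c=\infty$ such that*
$$\|P(\widetilde{\mathcal E})\mathbf e\|\ge e^{-(1+\varepsilon)K\Lambda}\|\mathbf e\|$$
*for every $K$ and every polynomial $P$ of degree at most $K$ with $P(1)=1$.*

The last statement covers GMRES and every other polynomial acceleration. Three lemmas are needed. The first constructs a rational function that follows a rapid oscillation on an interval and then decays *without losing its phase*.

**Lemma 1.** *Let $\theta\in\{1,\pi\}$, $0<\varepsilon\le1/4$, and $r\in\mathbb N$. There are $\alpha,\kappa>0$ and $D_0\ge1$ with the following property. Let $D\ge D_0$. Let $\psi$ be analytic on $|\zeta|<3$ and real on the real axis, with $|\psi(\zeta)-\zeta|\le\alpha$, and put $f=e^{-D\psi}$.*

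*Then there are a real rational function $g$ of degree at most $(1+8\varepsilon)D/\theta$ and a function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, such that*
$$|g(it)-\chi(t)f(it)|\le e^{-\kappa D}\min(1,|t|^r)\qquad\text{for all real }t.$$
*The function $g$ vanishes at infinity and has no poles in $\operatorname{Re}\zeta\ge0$. If $\theta=1$, its only pole is $-1$.*

The second lemma shows that no function of the same class can follow the phase on a longer interval.

**Lemma 2.** *Let $\theta\in\{1,\pi\}$ and $0<\varepsilon\le1/4$. There is $C=C(R,\varepsilon)$ such that, if $C\le s\le k/C$ and $G\in\mathcal G_\theta(s)$, then*
$$\operatorname{Re}\frac{G(iy)}{F(iy)}\le\varepsilon\quad\text{for some }y\text{ with }0<|y|\le(1+3\varepsilon)\frac{\theta s}{k}.$$
*For $\theta=\pi$, the bound $\varepsilon$ on the real part can be replaced by $0$.*

Both lemmas are proved in the appendix. The third, a Bernstein–Walsh argument, shows that acceleration cannot repair a lost phase.

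**Lemma 3.** *Let $\delta t\mathcal L=iy$, $a=F(iy)$, and $\mu=G(iy)$. Suppose $0<|a|<1$ and $\operatorname{Re}(\mu/a)\le\varepsilon$, where $0<\varepsilon\le1/4$. Then $\varphi(G)\ge|a|^{\nu+1+4\varepsilon}$. For $N_c=\infty$, $\mathbf e=(a^n)_{n\ge0}$, and $P$ as in Theorem 1,*
$$\|P(\widetilde{\mathcal E})\mathbf e\|\ge|a|^{(\nu+1+4\varepsilon)K}\|\mathbf e\| .$$

*Proof.* Put $\varrho=|a-\mu|/|1-\bar a\mu|$. Since $|1-\bar a\mu|\ge1-\varepsilon|a|^2$, and $(1-x)^{-2}\le1+4x$ on $[0,1/4]$,
$$1-\varrho^2=\frac{(1-|a|^2)(1-|\mu|^2)}{|1-\bar a\mu|^2}\le(1-|a|^2)(1+4\varepsilon|a|^2).$$
Rearranging and using the weighted arithmetic–geometric mean inequality,
$$\varrho^2\ge|a|^2(1-4\varepsilon+4\varepsilon|a|^2)\ge|a|^{2+8\varepsilon}.$$
The first claim follows because $|1-\bar a\mu|\ge1-|\mu|$.

If $|\mu|=1$, then $P(\widetilde{\mathcal E})\mathbf e\notin\ell^2$ unless $P\equiv1$, and the second claim is trivial. Let $|\mu|<1$. In the variable $v=1/w$, the symbol of $\widetilde{\mathcal E}$ is
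$$E(v)=\frac{a^\nu(a-\mu)}{v^\nu(v-\mu)},\qquad\text{so that } E(a)=1 .$$
By Parseval's identity, $\|P(\widetilde{\mathcal E})\mathbf e\|^2/\|\mathbf e\|^2$ is the Poisson integral at $a$ of $|P(E(v))|^2$ over $|v|=1$. The function
$$P(E(v))\Big(v^\nu\,\frac{v-\mu}{1-\bar\mu v}\Big)^K$$
is analytic on the closed unit disk and has modulus $|P(E(v))|$ on the circle. By subharmonicity, the Poisson integral is at least its squared modulus at $a$, which is $(|a|^\nu\varrho)^{2K}$. ∎

*Proof of Theorem 1.* It is enough to take $\varepsilon\le1/4$ and to prove both parts with $1\pm O(\varepsilon)$ in place of $1\pm\varepsilon$.

(b) Take $y$ from Lemma 2. For $C$ large,
$$-\log|F(iy)|\le(1+\varepsilon)\,cky^q\le(1+\varepsilon)(1+3\varepsilon)^q\,\frac{\Lambda}{\nu+1}.$$
Now apply Lemma 3.

(a) Put
$$D=\frac{\theta s}{1+8\varepsilon},\qquad y_0=\frac Dk,\qquad \Lambda_0=cky_0^q,\qquad \varphi=e^{-(1-2\varepsilon)(\nu+1)\Lambda_0}.$$
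Note that $(\nu+1)\Lambda_0=\Lambda/(1+8\varepsilon)^q$. If $C$ is large, then $y_0$ is small, and Lemma 1 applies with $r=q$ to
$$\psi(\zeta)=-y_0^{-1}\log R(y_0\zeta)=\zeta+O(y_0).$$
Here $f(\zeta)=F(y_0\zeta)$. Set $G(z)=g(z/y_0)$ and $\eta=e^{-\kappa D}$. Below, $F$ and $G$ are evaluated at $iy_0t$.

Since $R$ is dissipative, there is $y_*>0$ such that $-\log|R(iy)|\ge(1-\varepsilon)c\min(|y|,y_*)^q$ for all real $y$. For $y_0\le y_*$ this gives
$$|F|\le\exp\big(-(1-\varepsilon)\Lambda_0\min(1,|t|^q)\big). \tag{2}$$
Next, $\Lambda_0=cDy_0^{q-1}$, so $\varphi\ge e^{-\kappa D/2}$ when $y_0$ is small. Also $\Lambda_0\ge ck^{1-q}$. Because $s\ge C\log k$, we may therefore take $C$ so large that
$$\eta\le\tfrac{\varepsilon}{8}\,\varphi\min(1,\Lambda_0). \tag{3}$$
We verify (1) in two ranges, using $1-e^{-x}\ge\frac12\min(1,x)$.

*The range $|t|\le1$.* By (2), $1-|F|\ge\frac38\min(1,\Lambda_0)|t|^q$. By Lemma 1 and (3),
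$$|F-G|\le\eta|t|^q\le\tfrac\varphi2(1-|F|).$$
Hence $1-|G|\ge\frac12(1-|F|)$, and (1) follows.

*The range $|t|\ge1$.* Here $|F|\le\rho:=e^{-(1-\varepsilon)\Lambda_0}$ and $|G-\chi F|\le\eta$. Therefore
$$\begin{aligned}
\varphi(1-|G|)-|F|^\nu|F-G|&\ge\chi\,\varphi(1-\rho)+(1-\chi)(\varphi-\rho^{\nu+1})-2\eta\\
&\ge\varphi\,(1-e^{-\varepsilon\Lambda_0})-2\eta,
\end{aligned}$$
which is positive by (3).

Inequality (1) implies $|G|\le1$ on the imaginary axis. By the maximum principle, $G\in\mathcal G_\theta(s)$. ∎

**Corollary 1 (The cost of a fixed factor).** *Let $R$ be dissipative, and fix $\nu$ and $\varphi\in(0,1)$. As $k\to\infty$, the least $s$ for which some $G\in\mathcal G_\theta(s)$ has $\varphi(G)\le\varphi$ is*
$$s=\frac{1+o(1)}{\theta}\Big(\frac{\log(1/\varphi)}{(\nu+1)c}\Big)^{1/q}k^{1-1/q}.$$

*Proof.* This value lies in the range of Theorem 1, and the classes increase with $s$. ∎

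For $\theta=\pi$ and $\nu=0$, the right side is asymptotically the number of revolutions of $\lambda^k$ outside the circle of radius $\varphi$. Real poles cost a further factor of exactly $\pi$, and distinct real poles give no leading-order gain over a single one. FCF-relaxation saves only a factor $2^{1/q}$. The phase error of the fine scheme does not enter at all, so SDIRK2 and SDIRK3 both need order $k^{3/4}$ stages.

### 2.3 When no coarse grid converges

Theorem 1 gives convergence with order $\log k$ stages. The next result shows that this cannot be reduced, and that the dissipation of the fine scheme is essential.

**Theorem 2 (Necessary conditions).** *Suppose $G\in\mathcal G_\pi(s)$ and $\varphi(G)<1$.*

*(a) Then $s\ge c_0\log k-C(R,\nu)$, where $c_0>0$ is an absolute constant.*

*(b) If $R$ is conservative, then $s\ge kd$.*

The bound in (b) is attained by $G=F$. Part (a) rests on the following lemma, proved in the appendix.

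**Lemma 4.** *Let $g$ be rational of degree at most $s$, where $s\ge1$, with $g(0)=1$ and $|g|\le1$ on the upper half plane. Put $h(x)=g(x)e^{-ix}$. If $\delta>0$ and $|\operatorname{Im}h(x)|\le\delta|x|$ for all real $x$, then $\delta\ge e^{-C_0s}$ for an absolute constant $C_0$.*

*Proof of Theorem 2.* (a) At $y=0$, (1) gives $|1-G(0)|\le\varphi(G)|1-G(0)|$, so $G(0)=1$. Put $g(x)=G(-ix/k)$ and $h(x)=g(x)e^{-ix}$.

Consistency and A-stability give $|R(-iu)-e^{iu}|\le C_Ru^2$ for all real $u$. Hence
$$|F(-ix/k)-e^{ix}|\le\eta:=C_Rx^2/k .$$
In particular $1-|F|^\nu\le\nu\eta$. Since $|F-G|\le2$, (1) yields
$$|1-h|+|h|\le1+(2\nu+1)\eta .$$
On the other hand, $|\operatorname{Im}h|\le1$, so
$$|1-h|+|h|\ge|1-h+\bar h|=\sqrt{1+4(\operatorname{Im}h)^2}\ge1+(\operatorname{Im}h)^2 .$$
Lemma 4 thus applies with $\delta^2=(2\nu+1)C_R/k$ and with $\max(s,1)$ in place of $s$. This proves (a).

(b) The function $F$ is a Blaschke product with $kd$ zeros in the right half plane. By (1), $|F-G|\le\varphi(G)<1=|F|$ on the imaginary axis and at infinity. By Rouché's theorem, $G$ also has $kd$ zeros there. ∎

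### 2.4 A multilevel result

It is argued in [6] that a multilevel method should reduce the error at all time points in a single iteration. Theorem 1 provides this at little extra cost, because the number of stages depends only weakly on $\varphi$.

Take $N=m^L$ fine steps, where $m\ge2$. Level $\ell$ has $N/m^\ell$ steps and uses the operator $G_\ell(\delta t\mathcal L)$, with $G_0=R$. Level $L$ is solved exactly. Let $\mathcal E_\ell$ denote error propagation, over all points of level $\ell$, of the V-cycle with F(CF)$^\nu$-relaxation.

**Theorem 3.** *Let $R$ be dissipative, and fix $m$, $\nu$, and $\varphi\in(0,1)$. There are $G_1,G_2,\dots$, all but finitely many of them SDIRK schemes, such that $\|\mathcal E_0\|\le\varphi$ for every accretive $\mathcal L$, every $\delta t$, and every $L$. One cycle uses $O(N)$ shifted solves, which can be arranged in $O(N^{1-1/q}(\log N)^{1/q})$ sequential rounds.*

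*Proof.* Put $F_\ell=R^{m^\ell}$ and $\delta_\ell=\varphi\,m^{-3\ell-2}/10$. For large $\ell$, Theorem 1(a), applied with $\nu=0$ and $\theta=1$, gives $G_\ell$ with $s_\ell=O(m^{\ell(1-1/q)}\ell^{1/q})$ stages and
$$|F_\ell-G_\ell|\le\delta_\ell(1-|G_\ell|)$$
on the imaginary axis. For the remaining $\ell$, take $G_\ell=F_\ell$.

These inequalities imply
$$1-|G_\ell|\le2(1-|F_\ell|)\le2(1-|F_{\ell+1}|)\le4(1-|G_{\ell+1}|).$$
Therefore
$$|G_\ell^m-G_{\ell+1}|\le m|G_\ell-F_\ell|+|F_{\ell+1}-G_{\ell+1}|\le\tau_\ell(1-|G_{\ell+1}|),\qquad\tau_\ell:=5m\delta_\ell<1 .$$

On level $\ell+1$, let $A=I-S\otimes G_\ell(\delta t\mathcal L)^m$ and $B=I-S\otimes G_{\ell+1}(\delta t\mathcal L)$. The V-cycle satisfies $\mathcal E_L=0$ and [20]
$$\mathcal E_\ell=P_\ell\big[I-(I-\mathcal E_{\ell+1})B^{-1}A\big](I-A)^\nu J_\ell ,$$
where $J_\ell$ is injection and $P_\ell$ is ideal interpolation.

All time-stepping operators are contractions, so $\|P_\ell\|\le\sqrt m$ and $\|I-A\|\le1$. The proof of Proposition 1 gives $\|I-B^{-1}A\|\le\tau_\ell$. Thus $\|\mathcal E_\ell\|\le\sqrt m\,(\tau_\ell+2\|\mathcal E_{\ell+1}\|)$. Since $2\sqrt m\le m^{3/2}$,
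$$\|\mathcal E_0\|\le\sqrt m\sum_{\ell\ge0}(2\sqrt m)^\ell\tau_\ell\le\frac{\varphi}{2\sqrt m}\sum_{\ell\ge0}m^{-3\ell/2}\le\varphi .$$
Level $\ell$ uses $O(Nm^{-\ell}s_\ell)$ solves in $O(s_\ell)$ rounds. Summing over $\ell\le L$ gives the stated costs. ∎

## 3 The bounds in practice

### 3.1 Rediscretization, and schemes other than backward Euler

The usual coarse grid is $G(z)=R(kz)$. Write $\varphi_k$ for the resulting factor. By *order* we mean linear order, so $R$ has order $p$ if
$$R(z)=e^{-z}\big(1+e_pz^{p+1}+O(z^{p+2})\big),\qquad e_p\ne0 .$$

**Theorem 4.** *(a) If $R$ has even order, then $\varphi_k=\infty$. If it has odd order $p$, then $\varphi_k\ge1-k^{-p}$. For each fixed $R$ and $\nu$, $\varphi_k\ge1$ for all large $k$.*

*(b) For every odd $p$ and every $k_0\ge2$, there is an L-stable SDIRK scheme of order $p$, with $O_p(\log k_0)$ stages, such that $\varphi_k=1-k^{-p}$ for all $2\le k\le k_0$ and all $\nu$.*

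The first two statements in (a) are a form of the known obstruction for smooth characteristic modes [12,13,21]. Part (b) shows that, over all schemes, there is no further obstruction. In particular, it answers the question raised in [6].

*Proof.* (a) As $y\to0$, we have $|F(iy)|\to1$ and
$$|F(iy)-G(iy)|\sim|e_p|(k^{p+1}-k)|y|^{p+1}.$$
For odd $p$, $1-|G(iy)|\le(1+o(1))|e_p||ky|^{p+1}$. For even $p$, the number $e_p(iky)^{p+1}$ is imaginary, so $1-|G(iy)|=O(|y|^{p+2})$. This proves the first two statements. The third is Theorem 2(a) with $s=d$.

(b) Put $q=p+1$. Apply Lemma 1 with $\theta=1$, $\varepsilon=1/4$, $r=2q$, and
$$\psi(\zeta)=\zeta+\alpha'(i\zeta)^q,\qquad\alpha'=\alpha/3^q .$$
Then $f(it)=e^{-iDt-u}$, where $u=\alpha'Dt^q$. For $D\ge\max(D_0,1/\alpha')$,
$$|g(it)-e^{-iDt-u}|\le\delta\min(1,u^2),\qquad\delta:=e^{-\kappa D}+e^{-\alpha'D}. \tag{4}$$
Choose $D=O_p(\log k_0)$ so that $(k_0+2)\delta\le k_0^{-p}/11$, and set $R(z)=g(z/D)$. By (4), $|R|\le1$ on the imaginary axis and $R$ has order exactly $p$. It has a single pole and vanishes at infinity.

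Let $ky=Dt$ and $a=k^{-p}$. By (4), $\mu=R(iky)$ is within $\delta\min(1,u^2)$ of $e^{-iky-u}$. By (4) at $t/k$, $\lambda^k=R(iy)^k$ is within $k\delta\min(1,u^2)$ of $e^{-iky-au}$. Hence
$$(1-a)(1-|\mu|)-|\lambda^k-\mu|\ge a\int_0^u(e^{-av}-e^{-v})\,dv-(k+2)\,\delta\min(1,u^2).$$
The integrand is nonnegative, and it is at least $v/(2e)$ on $[0,1]$. So the integral is at least $\min(1,u^2)/11$, and the right side is nonnegative. Thus $\varphi_k\le1-k^{-p}$, and (a) gives equality. ∎

These schemes converge, but slowly. Fast convergence requires coarse-grid operators fitted to $F$, such as those of Theorem 1.

### 3.2 Two-level speedup

Let $N$ be a power of two, let $k$ divide $N$, and put $N_c=N/k+1$. Suppose the fine intervals are treated in parallel, while the stages of a step are computed in sequence. We charge one time unit for each stage and one for each coarse update. Then $K$ iterations take time
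$$T=K\big((\nu+1)dk+(s+1)N/k\big),$$
and sequential time stepping takes time $dN$.

**Corollary 2.** *Fix $R$ and $\nu$. Minimize $T$ over all $k$, $K$, $s$, and $G\in\mathcal G_\pi(s)$ such that $\|\widetilde{\mathcal E}^K\|\le1/2$ for every accretive $\mathcal L$. If $R$ is dissipative, the best speedup $dN/T$ is $\Theta(N^{1/(q+1)})$, and this order is attained by one iteration with an SDIRK coarse grid. If $R$ is conservative, the speedup is at most one.*

*Proof.* Let $R$ be dissipative. Take $K=1$, $k\asymp N^{q/(q+1)}$, and $s\asymp k^{1-1/q}$ as in Theorem 1(a). Then $T=O(N^{q/(q+1)})$.

For the lower bound, note that $T\ge dN$ if $(\nu+1)K>N/k$. Otherwise, for scalar $\mathcal L$, the matrix $\widetilde{\mathcal E}^K$ has the entry $(F^\nu(F-G))^K$ on its $(\nu+1)K$-th subdiagonal.

Let $C$ be a large integer for which Lemma 2 holds with $\varepsilon=1/4$. If $\max(s,C)>k/C$, then $T\gtrsim N$. If not, Lemma 2 gives $|y|\lesssim(s+1)/k$ at which $|F-G|\ge|F|$. Then $|F(iy)|^{(\nu+1)K}\le1/2$, which forces $(s+1)/k\gtrsim(Kk)^{-1/q}$. Consequently
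$$T\gtrsim Kk+N(Kk)^{-1/q}\gtrsim N^{q/(q+1)} .$$

If $R$ is conservative and $s<kd$, Rouché's theorem gives $\sup_y|F-G|\ge1$. The same entry then shows that $(\nu+1)K>N/k$. So $T\ge dN$ in this case, and also when $s\ge kd$. ∎

In this model the best speedup is of order $N^{1/3}$ for backward Euler and $N^{1/5}$ for SDIRK2 and SDIRK3. There is none for Crank–Nicolson.

### 3.3 Model problems: waves and advection

**Remark 1 (The wave equation).** The lower bound of Corollary 1 for $\theta=\pi$ holds for a single matrix, even if $G$ is tuned to it. It suffices that $\delta t\mathcal L$ have imaginary eigenvalues filling a fixed interval about zero with gaps $o(1/k)$. Indeed, let $\varphi'>\varphi$, and take the eigenvalues nearest to the points where $F$ is imaginary and $|F|^{\nu+1}\ge\varphi'$. At these eigenvalues, (1) forces $\operatorname{Im}G$ to have the sign of $\operatorname{Im}F$, and the sign count in the proof of Lemma 2 applies. For the periodic one-dimensional wave equation with centered differences and fixed CFL number, the gaps are $O(\delta t)$. The condition is then only that the coarse step $k\delta t$ tend to zero.

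**Remark 2 (Upwind advection).** All upper bounds hold for every accretive $\mathcal L$, including the defective advection operators for which eigenvalue bounds fail in [6]. Spatial dissipation may permit fewer stages. Suppose $\|\delta t\mathcal L-rI\|\le r$. The map $z\mapsto z/(1+z/2r)$ takes the right half plane onto the disk $|z-r|<r$, and it preserves degrees and real poles. Theorem 1 therefore gives the optimum for this class of matrices, provided $R(z/(1+z/2r))$ is A-stable and dissipative. This includes forward Euler for $r<1$, where $q=2$ and $c=(1-r)/(2r)$.

## 4 Conclusion

For linear, time-independent, accretive problems, the best Runge–Kutta coarse grid is governed by the dissipation of the fine scheme. With a dissipative scheme, order $\log k$ stages are needed for any uniform convergence, and order $k^{1-1/q}$ for a fixed factor. Both are attained, the second with a sharp constant. With a conservative scheme, no stages can be saved.

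The lower bounds concern coarse-grid operators that are rational functions of the same $\mathcal L$. They do not restrict spatial coarsening or semi-Lagrangian operators [13]. Cost is counted in shifted solves, whose difficulty may depend on the shift. We have not estimated the constant $C$ in Theorem 1 or tested the constructions numerically, so their efficiency at moderate $k$ remains open.

## 5 Appendix: Proofs

*Proof of Lemma 1.* Constants depend only on $\theta$, $\varepsilon$, and $r$. We write $\zeta=x+it$.

**Step 1: the poles.** For $a>0$ and real numbers $t_1,\dots,t_J$ placed symmetrically about zero, define
$$b(\zeta)=\prod_{j=1}^J\frac{a-\zeta+it_j}{a+\zeta-it_j},\qquad\omega(t)=\sum_{j=1}^J\frac{2a}{a^2+(t-t_j)^2}.$$
Then $b$ has real coefficients. Uniformly for real $t$ and $|x|\le a/2$,
$$\log|b(x+it)|=-x\,\omega(t)+O(x^2). \tag{5}$$
We choose $b$ so that
$$\omega(t)\ge\beta:=\frac{\theta J}{1+5\varepsilon}\qquad\text{for }|t|\le1+3\varepsilon .$$
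For $\theta=1$, take $J=a=1$ and $t_1=0$. For $\theta=\pi$, let the $t_j$ be the midpoints of $J$ equal subintervals of $[-1-4\varepsilon,1+4\varepsilon]$. Letting $J\to\infty$ and then $a\to0$, we have $\omega/J\to\pi/(1+4\varepsilon)$ uniformly on $|t|\le1+3\varepsilon$. So suitable fixed $a$ and $J$ exist.

Put $n=\lceil(1+\varepsilon)D/\beta\rceil$ and $B=b^n$. Then $Jn+r\le(1+8\varepsilon)D/\theta$ for large $D$. By (5), we can fix $0<\sigma\le\min(\varepsilon^2/4,a/2)$, independent of $D$, such that
$$|B|\ge e^{(1+\varepsilon/2)\sigma D}\quad\text{on}\quad\Gamma=\{-\sigma+it:|t|\le1+3\varepsilon\}.$$
Also by (5), $|B|=O(1)$ on the strip $|x|\le1/D$. Set $\alpha=\kappa=\sigma^2$ and $\eta=e^{-2\kappa D}$.

**Step 2: the cutoff.** The entire function
$$X(\zeta)=\sqrt{D/\pi}\int_{-1-\varepsilon}^{1+\varepsilon}e^{D(\zeta-iu)^2}\,du$$
is real on the real axis and takes values in $(0,1)$ on the imaginary axis. The same integral over $\mathbb R$ equals one. The Gaussian tail bound therefore gives
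$$|X|\le e^{Dx^2},\qquad |X|\le e^{D(x^2-\varepsilon^2)}\ \text{ if }|t|\ge1+2\varepsilon,\qquad|1-X|\le e^{D(x^2-\varepsilon^2)}\ \text{ if }|t|\le1 .$$
Let $H=Xf$ on the rectangle $|x|\le\sigma$, $|t|\le1+3\varepsilon$. There $|f|\le e^{D(\sigma^2-x)}$. Since $\sigma\le\varepsilon^2/4\le\varepsilon/16$, we obtain
$$\begin{aligned}
|H|&\le e^{D(2\sigma^2-\sigma)}\le\eta&&\text{for }x=\sigma,\\
|H|&\le e^{D(2\sigma^2+\sigma-\varepsilon^2)}\le\eta&&\text{for }1+2\varepsilon\le|t|\le1+3\varepsilon,\\
|H/B|&\le e^{D(2\sigma^2-\varepsilon\sigma/2)}\le\eta&&\text{on }\Gamma .
\end{aligned}\tag{6}$$
Moreover, $H-f=O(\eta)$ for $|x|\le1/D$ and $|t|\le1$.

**Step 3: a rational approximation.** Orient $\Gamma$ downward, and define
$$g_0(\zeta)=\frac1{2\pi i}\int_\Gamma H(w)\Big(1-\frac{B(\zeta)}{B(w)}\Big)\frac{dw}{w-\zeta}.$$
As a function of $\zeta$, the integrand is a polynomial of degree less than $Jn$ divided by the denominator of $B$. So $g_0$ has the same form, and by symmetry it has real coefficients.

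Let $|x|\le1/D\le\sigma/2$. By (6), the term containing $B(\zeta)$ is $O(\eta)$. For the other term, choose $T\in\{1+2\varepsilon,1+3\varepsilon\}$ with $\big||t|-T\big|\ge\varepsilon/2$. Apply Cauchy's formula on the rectangle $|\operatorname{Re}w|\le\sigma$, $|\operatorname{Im}w|\le T$. Its boundary differs from $\Gamma$ only by segments on which $|H|\le\eta$, and these are at distance at least $\sigma/2$ from $\zeta$. Using the second line of (6) once more,
$$g_0(\zeta)=\begin{cases}H(\zeta)+O(\eta),&|t|\le1+2\varepsilon,\\ O(\eta),&|t|>1+2\varepsilon .\end{cases}$$
Define $\chi(t)=1$ for $|t|\le1$, $\chi(t)=X(it)$ for $1<|t|\le1+2\varepsilon$, and $\chi(t)=0$ otherwise. Then $g_0-\chi f=O(\eta)$ on the imaginary axis, and $g_0-f=O(\eta)$ on the disk $|\zeta|\le1/D$.

**Step 4: matching at the origin.** Let $p$ be the Taylor polynomial of degree $r-1$ of $(1+\zeta)^r(f-g_0)$, and put
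$$g=g_0+\frac{p(\zeta)}{(1+\zeta)^r}.$$
By Cauchy's estimates, the coefficients of $p$ are $O(D^r\eta)$. So the two bounds at the end of Step 3 hold for $g$, with $O(D^r\eta)$ in place of $O(\eta)$.

In addition, $g-f$ vanishes to order $r$ at zero. We use Schwarz's lemma for $|t|\le1/D$, and $(D|t|)^r\ge1$ otherwise, to obtain
$$|g(it)-\chi(t)f(it)|=O(D^{2r}\eta)\,\min(1,|t|^r).$$
For large $D$, the prefactor is at most $e^{-\kappa D}$. The degree and the poles of $g$ are as claimed. ∎

*Proof of Lemma 2.* **The case $\theta=\pi$.** Near zero, write $R(iy)=|R(iy)|e^{-i\vartheta(y)}$, where $\vartheta(y)=y+O(y^2)$ is increasing. For large $C$, the interval $|y|\le(1+3\varepsilon)\pi s/k$ contains $2s+2$ nonzero points $y_j$ with
$$k\vartheta(y_j)=(j+\tfrac12)\pi,\qquad -s-1\le j\le s .$$
The values $F(iy_j)$ are imaginary, with alternating signs. If $\operatorname{Re}(G/F)>0$ at all of these points, then $\operatorname{Im}G(iy)$ changes sign at least $2s+1$ times. This is impossible, because for $G=P/Q$ it has the sign of the polynomial $\operatorname{Im}\big(P(iy)\overline{Q(iy)}\big)$, whose degree is at most $2s$.

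**The case $\theta=1$.** Put $g(\zeta)=G(s\zeta/k)$ and $f(\zeta)=F(s\zeta/k)$. For large $C$, we have $f=e^{-s\psi}$ with $|\psi(\zeta)-\zeta|\le\varepsilon^2/32$ on $|\zeta|<3$.

Let $-a_j<0$ be the poles of $g$, listed with multiplicity, and let $B=\prod_j(a_j-\zeta)/(a_j+\zeta)$. The quotient $g/B$ is analytic and bounded on the left half plane, and has modulus at most one on the imaginary axis. Hence $|g|\le|B|$ on the left half plane. For $\zeta=-x+it$ with $x\ge0$ and $t>0$,
$$\Big|\frac{a_j-\zeta}{a_j+\zeta}\Big|^2=\frac{a_j^2+|\zeta|^2+2a_jx}{a_j^2+|\zeta|^2-2a_jx}\le\frac{|\zeta|+x}{|\zeta|-x}=\Big(\frac{|\zeta|+x}{t}\Big)^2\le e^{2x/t}.$$
Thus $|g(-x+it)|\le e^{sx/t}$.

Put $t_1=1+2\varepsilon$ and $W(\zeta)=e^{s(\zeta-it_1)^2}g(\zeta)/f(\zeta)$. Consider the rectangle $0\le x\le\varepsilon/4$, $|t-t_1|\le\varepsilon$. There $W$ is analytic and $1-1/t\ge\varepsilon/2$, so
$$|W(-x+it)|\le\exp\Big(s\Big[\frac{\varepsilon^2}{32}-x\Big(\frac\varepsilon2-x\Big)-(t-t_1)^2\Big]\Big).$$
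This is at most $e^{-s\varepsilon^2/32}$ on the three sides off the imaginary axis. By Cauchy's theorem,
$$\Big|\int_{t_1-\varepsilon}^{t_1+\varepsilon}\frac{g(it)}{f(it)}\,e^{-s(t-t_1)^2}dt\Big|\le3\varepsilon\,e^{-s\varepsilon^2/32}.$$
If $\operatorname{Re}(g/f)>\varepsilon$ on the whole segment, then for $s\ge\varepsilon^{-2}$ the left side is at least $2\varepsilon/(e\sqrt s)$. For large $s$ this is a contradiction. ∎

*Proof of Lemma 4.* Here $C$ denotes absolute constants. Put $M=9s$. We may assume $\delta M<1/2$, since otherwise there is nothing to prove.

**Step 1: $g$ is small on a disk.** Let $U=\{x\in[-M,M]:|g(x)|>2\delta M\}$. This set is defined by a polynomial inequality of degree at most $2s$, so it consists of at most $s+1$ intervals.

On each interval $|\operatorname{Im}h|<|h|/2$, so a continuous argument of $h$ stays within $\pi/6$ of a fixed multiple of $\pi$. Hence $\arg g=\arg h+x$ increases by at least the length of the interval minus $\pi/3$. The total variation of $\arg g$ on $U$ is at most $2\pi s$, because each of the at most $2s$ linear factors of $g$ contributes at most $\pi$. Therefore
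$$|U|\le2\pi s+(s+1)\pi/3\le M .$$
So $|g|\le2\delta M$ on a subset of $[-M,M]$ of measure at least $M$. Seen from any point of the disk $\Delta=\{|x-iM/8|\le M/16\}$, this subset has harmonic measure at least $\omega_0=1/(64\pi)$. Since $|g|\le1$, the two-constants theorem gives $|g|\le(2\delta M)^{\omega_0}$ on $\Delta$.

**Step 2: reflection.** Define
$$V(x)=\frac1\pi\int_{-M}^M\frac{\operatorname{Im}h(u)}{u-x}\,du,\qquad
H(x)=\begin{cases}h(x)-V(x),&\operatorname{Im}x>0,\\ \overline{h(\bar x)}-V(x),&\operatorname{Im}x<0 .\end{cases}$$
The density is smooth, and $V$ jumps by $2i\operatorname{Im}h$ across $(-M,M)$. So $H$ extends analytically to $|x|<M$.

We have $|V(x)|\le\delta M^2/(\pi|\operatorname{Im}x|)$, and $|h(x)|\le e^{\operatorname{Im}x}$ on the upper half plane. On the circle $|x|=3M/4$, we have $|x^2-9M^2/16|=\frac32M|\operatorname{Im}x|$. Applying the maximum principle to $(x^2-9M^2/16)H(x)$ gives
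$$|H|\le Ce^M\quad\text{for }|x|\le M/2 .$$
By Step 1 and the bound on $V$,
$$|H|\le Ce^M(\delta M)^{\omega_0}\quad\text{on }\Delta .$$
Finally, $|V(iv)|\le2\delta M/\pi<1/\pi$ for $v>0$, and $h(0)=1$. Hence $|H(0)|\ge1/2$.

**Step 3: three circles.** Apply Hadamard's three-circles theorem with center $iM/8$ and radii $M/16$, $M/8$, and $M/4$. The middle circle passes through zero, so
$$\tfrac14\le|H(0)|^2\le Ce^{2M}(\delta M)^{\omega_0}.$$
Since $M=9s$, this gives $\delta\ge e^{-C_0s}$. ∎
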